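\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\prob}{\mathbb P}
\newcommand{\esp}{\mathbb E}
\newcommand{\ind}{\mathbb I}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\wX}{\widetilde{\mathbf X}}

\begin{document}

\title{Threshold semiparametric regression with normal errors in the covariate: sharp rates for a bounded linear range}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When a regression function is linear above an unknown threshold $u_0$ and unrestricted below it, Boente, Leonardi, Rodriguez and Sued (2023) showed that its intercept and slope can be estimated at the root-$n$ rate. We determine what remains of this result when the covariate is recorded with a normal error of known variance $\tau^2$ and its support has a finite upper end $b$. Suppose that the response errors are normal and that the covariate has a finite fourth moment and a bounded density which dominates an exponential on $(-\infty,b]$. Then the minimax rate for the intercept and the slope, over uniformly bounded regression functions, is
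$$\exp\left\{-(\kappa+o(1))\sqrt{(b-u_0)/\tau}\;(\log n)^{3/4}\right\},$$
where $\kappa\in(1.03,1.25]$ is a universal constant given by an obstacle problem in a half-plane. Along a subsequence of sample sizes, the lower bound also holds at a fixed regression function, which depends on the estimator. Under a condition on the average departure from linearity just below $u_0$, the minimax rate for the threshold is $(\log\log n)^2/(\log n)^{3/2}$. One procedure, which only requires the value of $\tau$, attains both rates.
\end{abstract}

\section{Introduction}

A straight line often describes the relation between a response $Y$ and a covariate $X$ over part of the range of $X$ only. To handle this situation, \citet{blrs} introduced the model $Y=r(X)+\varepsilon$ in which $r(x)=\alpha_0+\beta_0x$ for $x>u_0$, the threshold $u_0$ is unknown and nothing is assumed about $r$ below it. They estimate $u_0$ by penalized least squares. Their Theorem 3.3 states that a line fitted to the observations lying a fixed distance beyond the estimated threshold gives root-$n$ consistent and asymptotically normal estimators of $\theta_0=(\alpha_0,\beta_0)^\top$.

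The unrestricted part of $r$ has no effect on this rate because the observations that it generates can be recognized and removed. That is no longer possible if the covariate is recorded with error. Both applications that motivate the model involve measured covariates, namely a wind speed and the concentration of a solution. In the second one, the Beer--Lambert law holds from zero up to an unknown concentration. After a change of sign, the linear range is then a bounded interval $[u_0,b]$ at the end of the support. In this paper we ask how far the results of \citet{blrs} can be extended, for a bounded linear range, when $W=X+U$ is observed in place of $X$ and $U\sim\mathcal N(0,\tau^2)$ with $\tau$ known.

We first recall the closest earlier work. Threshold models with measurement error have been studied when the regression is parametric on both sides of the change point, see \citet{kc}, \citet{ss} and, for survival data, \citet{azs}. For parametric regression functions and an unknown covariate density, \citet{taupin} and \citet{bt} bound the error of deconvolved least squares estimators, and the latter use weight functions to improve the rate. At the other extreme, \citet{ft} showed that under normal errors the optimal rates over nonparametric smoothness classes are powers of $\log n$. Change points of indirectly observed functions were considered by \citet{neumann} and \citet{gtz}, and the boundary of a support observed through noise by \citet{gt} and \citet{bky}. Without measurement error, \citet{msbm} estimate the point at which a regression function leaves a constant baseline. To our knowledge, no rate was available for a regression that is parametric on one side of a threshold and arbitrary on the other when the covariate is noisy.

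The answer is neither polynomial nor logarithmic. For normal response errors and bounded covariate densities that dominate an exponential on $(-\infty,b]$ and have a finite fourth moment, we prove that $\theta_0$ cannot be estimated faster than
$$\exp\left\{-(\kappa+o(1))\sqrt{(b-u_0)/\tau}\;(\log n)^{3/4}\right\}.$$
This holds for every fixed $\tau>0$, even if $|r|\le1$ and the threshold and all the distributions are known. We then construct an estimator that attains this rate, with the same constant $\kappa$, without any of that knowledge except $\tau$. If the average departure from linearity just below $u_0$ is at least of polynomial size, the same procedure locates the threshold within a multiple of $(\log\log n)^2/(\log n)^{3/2}$, and this order is also optimal. It is much finer than the scale $(\log n)^{-1/2}$ at which kernel deconvolution operates.

Several of the tools are borrowed. The link between linear estimators and two-point bounds goes back to \citet{dl}, and it was combined with extremal problems for analytic functions by \citet{psw} and \citet{pw}. Our weights adapt Carleman's quenching functions \citep{aiz}, the correction for measurement error is that of \citet{stef}, and the selection rule is in the spirit of \citet{lepski}. The lower bound uses Hermite--Walsh interpolation and the discretization of potentials \citep{st}, moment matching as in \citet{lns}, and the replacement of a randomized function by an oscillating one \citep{young}. Lower bounds at a fixed parameter appear in \citet{rb}.

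Section \ref{sec:model} presents the model, the constant $\kappa$ and the estimators. The lower and upper bounds are stated in Section \ref{sec:asym}, and Section \ref{sec:final} discusses their scope. The Appendix contains the proofs.

\section{The model and its estimation}\label{sec:model}

\subsection{The threshold model with errors in the covariate}

We observe $n$ independent copies $(W_i,Y_i)$ of
\begin{equation}\label{eq:model}
W=X+U,\qquad Y=r(X)+\varepsilon,
\end{equation}
where $X$, $U$ and $\varepsilon$ are independent, $\esp(\varepsilon)=0$ and $U\sim\mathcal N(0,\tau^2)$ with $\tau>0$ known. The covariate has a density $p$ whose support has upper end $b<\infty$. As in \citet{blrs}, the threshold $u_0$ is the infimum of those $u<b$ for which $r(X)$ is almost surely an affine function of $X$ on $\{X>u\}$. The coefficients of this affine function form the vector $\theta_0=(\alpha_0,\beta_0)^\top$. We write $\wX=(1,X)^\top$, $L=\log n$ and
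$$D(t)=\esp\left[\{r(X)-\alpha_0-\beta_0X\}\,\ind_{\{u_0-t\le X\le u_0\}}\right].$$
For constants $M\ge1$ and $k\ge1$, we consider the following assumptions.

\begin{enumerate}[label=\textbf{C\arabic*}]
\item\label{c1} $\esp(X^4)+\esp(Y^4)\le M$ and $\|\theta_0\|\le M$.
\item\label{c2} $-M\le u_0\le b-1/M$, $b\le M$ and $p\ge1/M$ on $[u_0,b]$.
\item\label{c3} $|D(t)|\ge t^{k+1}/M$ for $0<t\le1/M$.
\item\label{c4} $\varepsilon\sim\mathcal N(0,\sigma^2)$ with $\sigma>0$, $\esp(X^4)<\infty$, $p$ is bounded and, for some $c_0,\gamma>0$, $p(x)\ge c_0e^{\gamma x}$ for all $x\le b$.
\end{enumerate}

We denote by $\mathcal P(M)$ the set of models \eqref{eq:model} satisfying \ref{c1} and \ref{c2}, and by $\mathcal P_k(M)$ the subset where \ref{c3} also holds.

\begin{remark}
Assumption \ref{c3} is only used for the threshold. It holds for large $M$ if, just below $u_0$, the density is bounded away from zero and $r(x)-\alpha_0-\beta_0x$ has constant sign and modulus at least a multiple of $(u_0-x)^k$. A change of slope corresponds to $k=1$. Assumption \ref{c4} is only used for the lower bounds. Its requirements on $p$ hold, for instance, when $b-X$ is exponential.
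\end{remark}

\subsection{An extremal problem}

Let $\Pi=\{z\in\mathbb C:\re z>0\}$ and $q(z)=(1-|z|^2)/2$. Let $m$ be the smallest non-negative superharmonic function on $\Pi$ such that $m\ge q$, and define
\begin{equation}\label{eq:kappa}
\omega=\lim_{x\to+\infty}x\,m(x),\qquad \kappa=2\sqrt\omega .
\end{equation}
Lemma \ref{lem:m} shows that these quantities are well defined and that $1.03<\kappa\le1.25$.

\begin{lemma}\label{lem:m}
The function $m$ exists and, with $\Omega=\{z\in\Pi:m(z)>q(z)\}$, the following hold.
\begin{enumerate}
\item[a)] $m$ extends continuously to $\overline\Pi$, with $m=q^+=\max(q,0)$ on the imaginary axis, and $(m-q)(x+iy)$ is non-decreasing in $x$.
\item[b)] There is an analytic function $V$ on $\Omega\cup\{|z|>1\}$ such that $V(\bar z)=\overline{V(z)}$, $\re V=m$ on $\Omega$, $\re V\le0$ on $\{|z|>1,\ \re z\le0\}$ and $V(z)=\omega/z+O(|z|^{-2})$ at infinity.
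\item[c)] $5/(6\pi)\le\omega\le25/64$.
\item[d)] For $0<\xi\le1/2$ and $|y|\le y_\xi=\sqrt{1+\xi}$, the equation $(m-q)(x+iy)=\xi$ has a unique solution $x_\xi(y)>0$, which is a smooth even function of $y$.
\end{enumerate}
\end{lemma}

Let $\Gamma_\xi$ be the path from $-iy_\xi$ to $iy_\xi$ formed by the arc $\{x_\xi(y)+iy:|y|\le y_\xi\}$ and the two horizontal segments joining its ends to the imaginary axis. By a),
\begin{equation}\label{eq:path}
m(z)+|z|^2/2\le1/2+\xi\qquad\text{for } z\in\Gamma_\xi .
\end{equation}
In particular, $|z|\le\sqrt2$ on $\Gamma_\xi$.

\subsection{The estimators}

We describe the procedure for $\tau=1$. In general, it is applied to $(W_i/\tau,Y_i)$ and the results are returned to the original scale. The idea is to replace the indicator $\ind_{\{X\ge u\}}$ in the normal equations of \citet{blrs} by a weight $h(X-u)$ that is bounded for $X\le u$, grows very fast for $X>u$ and can be deconvolved with a small error.

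Fix a sequence $\xi_n\to0$ decreasing so slowly that, for large $n$, $\xi_n\ge L^{-1/4}$ and $\int_{\Gamma_{\xi_n}}|z|^{-2}|dz|\le L$. This choice does not involve the model. Put $\Gamma=\Gamma_{\xi_n}$, $\ell=L/(1+4\xi_n)$ and $e_j(s,w)=\partial_s^j\exp(sw-s^2/2)$, and define the real functions
\begin{align*}
h(x)&=\frac1{2\pi i}\int_\Gamma\exp\{\sqrt\ell\,zx+\ell V(z)\}\,\frac{dz}{z^2},\\
K_j(w,u)&=\frac1{2\pi i}\int_\Gamma e_j(\sqrt\ell\,z,w)\exp\{-\sqrt\ell\,zu+\ell V(z)\}\,\frac{dz}{z^2},\qquad j=0,1,2 .
\end{align*}
Since $\esp\{e_j(s,W)\mid X,Y\}=X^je^{sX}$, we have $\esp\{K_j(W,u)\mid X,Y\}=X^jh(X-u)$. Hence
$$\widehat Q(u)=\frac1n\sum_{i=1}^n\begin{pmatrix}K_0(W_i,u)&K_1(W_i,u)\\K_1(W_i,u)&K_2(W_i,u)\end{pmatrix},\qquad
\widehat S(u)=\frac1n\sum_{i=1}^nY_i\begin{pmatrix}K_0(W_i,u)\\K_1(W_i,u)\end{pmatrix}$$
are unbiased for $Q(u)=\esp\{h(X-u)\wX\wX^\top\}$ and $S(u)=\esp\{h(X-u)\wX Y\}$.

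Let $\mathcal G_n=L^{-2}\mathbb Z\cap[-\log L,\log L]$. The threshold estimator $\widehat u_n$ is the smallest $u\in\mathcal G_n$ for which some $\theta\in\mathbb R^2$ satisfies
\begin{equation}\label{eq:est}
\|\widehat S(v)-\widehat Q(v)\theta\|\le L\qquad\text{for all } v\in\mathcal G_n,\ v\ge u .
\end{equation}
The estimator $\widehat\theta_n$ is the vector of smallest norm satisfying \eqref{eq:est} with $u=\widehat u_n$. Both are set to zero if no such $u$ exists.

\section{Asymptotic properties}\label{sec:asym}

The rates will be expressed through
$$\rho_n(c)=\exp\left\{-c\,\sqrt{(b-u_0)/\tau}\;(\log n)^{3/4}\right\}\qquad\text{and}\qquad t_n=\frac{(\log\log n)^2}{(\log n)^{3/2}} .$$
We begin with the lower bound for the coefficients. The estimators in it may depend on $p$, $\sigma$, $\tau$ and $u_0$.

\begin{theorem}\label{th:lower}
Fix $\tau>0$, a pair $(p,\sigma)$ satisfying \ref{c4} and $u_0<b$. Let $\mathcal R$ be the set of measurable functions $r$ with $|r|\le1$ and threshold $u_0$. Let $\mathbf c\in\mathbb R^2\setminus\{0\}$ and let $T_n$ be any sequence of estimators of $\mathbf c^\top\theta_0$.
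\begin{enumerate}
\item[a)] For every $\eta>0$,
$$\liminf_{n\to\infty}\,\sup_{r\in\mathcal R}\prob_r\left(|T_n-\mathbf c^\top\theta_0|>\rho_n(\kappa+\eta)\right)\ge\frac12 .$$
\item[b)] There is a fixed $r\in\mathcal R$ such that, for every $\eta>0$,
$$\limsup_{n\to\infty}\,\prob_r\left(|T_n-\mathbf c^\top\theta_0|>\rho_n(\kappa+\eta)\right)\ge\frac12 .$$
\end{enumerate}
\end{theorem}

For every $r\in\mathcal R$, the pair $(X,Y)$ meets the distributional assumptions of Theorem 3.3 in \citet{blrs}. Part b) shows that this theorem has no counterpart in model \eqref{eq:model}, even if $\sqrt n$ is replaced by an arbitrarily small power of $n$. The next result shows that $\kappa$ is the right constant.

\begin{theorem}\label{th:upper}
For every $\tau>0$, $M\ge1$ and $\eta>0$,
$$\lim_{n\to\infty}\,\sup_{\mathcal P(M)}\prob\left(\|\widehat\theta_n-\theta_0\|>\rho_n(\kappa-\eta)\right)=0,$$
where $\rho_n$ is computed with the values of $b$ and $u_0$ of each model.
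\end{theorem}

Thus, not knowing the threshold or the end of the support costs nothing in the leading term of the exponent. The models in Theorem \ref{th:lower} all belong to $\mathcal P(M)$ for one large $M$, so the following consequence is immediate.

\begin{corollary}
In the setting of Theorem \ref{th:lower}, let $\delta_n^*$ be the infimum of those $\delta$ for which some estimator satisfies $\sup_{r\in\mathcal R}\prob_r(|T_n-\mathbf c^\top\theta_0|>\delta)\le1/4$. Then
$$\lim_{n\to\infty}\frac{\log(1/\delta_n^*)}{(\log n)^{3/4}}=\kappa\sqrt{\frac{b-u_0}{\tau}} .$$
\end{corollary}

Our last result gives the minimax rate for the threshold.

\begin{theorem}\label{th:thr}
Let $\tau>0$ and $k\ge1$.
\begin{enumerate}
\item[a)] There is a constant $C_k$ such that, for every $M\ge1$,
$$\lim_{n\to\infty}\,\sup_{\mathcal P_k(M)}\prob\left(|\widehat u_n-u_0|>C_k\,\tau\,t_n\right)=0 .$$
\item[b)] Fix $(p,\sigma)$ satisfying \ref{c4}. If $M$ is large enough, every sequence of estimators $T_n$ satisfies
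$$\liminf_{n\to\infty}\,\sup\,\prob\left(|T_n-u_0|\ge\tau\,t_n/72\right)\ge\frac12,$$
where the supremum runs over the models in $\mathcal P_k(M)$ with this covariate density and this error distribution.
\end{enumerate}
\end{theorem}

\begin{remark}
The exponents can be understood informally as follows. Take $\tau=1$ and $u_0=0$. The data give Laplace transforms in $X$ at a point $s\in\Pi$ with an error of about $n^{-1/2}e^{|s|^2/2}=\exp\{-Lq(s/\sqrt L)\}$. The unrestricted part of $r$ contributes a bounded analytic function on $\Pi$, and the best continuation of such a function to a large real $s$ has error about $\exp\{-Lm(s/\sqrt L)\}\approx\exp(-\omega L^{3/2}/s)$. The weight at $x>0$ is then governed by the saddle point of $sx+\omega L^{3/2}/s$, whose value is $\kappa\sqrt x\,L^{3/4}$. The choice $x=b$ gives $\rho_n(\kappa)$, and the weight first exceeds a large power of $L$ when $x$ is of order $t_n$.
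\end{remark}

\section{Final comments}\label{sec:final}

With an exactly observed covariate, leaving the regression function unspecified below the threshold does not affect the rate for its linear part. For the designs considered here, any fixed normal measurement error rules out every polynomial rate. The best exponent then depends on the model only through the length of the linear range, measured in standard deviations of that error.

The lower bounds need an unbounded left tail, and their least favourable functions oscillate rapidly below the threshold. They do not cover compactly supported covariates, or classes that restrict the smoothness of $r$ or the sign of its departure from the line. The upper bounds remain valid in those cases, under their stated assumptions, but need not be optimal. We have not treated $b=\infty$ or an unknown $\tau$, and we have no closed form for $\kappa$. Finally, the estimator was built to show that the bounds are attained, and we make no claim about its behaviour in small samples.

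\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\section{Appendix: Proofs}

By rescaling, we take $\tau=1$. The letters $c$ and $C$ denote positive constants that do not depend on $n$ and may change from line to line. Inequalities involving $n$ are claimed for large $n$. The standard normal density is $\phi$.

\subsection{Proof of Lemma \ref{lem:m}}

We first check that
\begin{equation}\label{eq:maj}
q(z)\le\frac{25}{64}\re\frac1{z+1/2},\qquad z\in\Pi .
\end{equation}
With $x=\re z$ and $t=|z|^2\le1$, this reads $(1-t)(t+x+1/4)\le(25/32)(x+1/2)$. Both sides are affine in $x\in[0,\sqrt t]$. At $x=0$ the inequality is $(1-t)(t+1/4)\le25/64$, which is true. At $x=\sqrt t$ it is $(1-x^2)(x+1/2)\le25/32$, and the maximum of the left side, reached at $(\sqrt{13}-1)/6$, is below $0.76$.

We use the following classical fact \citep[Section 2.2]{cc}. If a continuous function on a domain has a superharmonic majorant, then it has a smallest one, which is continuous and is harmonic on the open set where it exceeds the function. Applied to $q^+$, this gives $m$. By the minimum principle $m>0$, so $m$ is harmonic on $\Omega$ and $\Omega\supset\Pi\cap\{|z|\ge1\}$. By minimality, $m(\bar z)=m(z)$ and $m$ is at most the right side of \eqref{eq:maj}.

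a) Let
\begin{equation}\label{eq:V0}
V_0(z)=\frac1\pi\int_{-1}^1\frac{q(it)}{z-it}\,dt,\qquad m_0=\re V_0,
\end{equation}
so that $m_0$ is the Poisson integral of the boundary values of $q^+$. For each $\delta>0$ there is $C$ such that $m_0+\delta+C\re z\ge q^+$ on $\Pi$. Hence $q^+\le m\le m_0+\delta+C\re z$, which gives the boundary values. For $t>0$, the function
$$z\mapsto m(z+t)+q(z)-q(z+t)=m(z+t)+t\re z+t^2/2$$
is non-negative, superharmonic and at least $q$. It is therefore at least $m$, which is the stated monotonicity.

b) By odd reflection in the imaginary axis, the restriction of $m$ to $\Pi\cap\{|z|>1\}$ extends to a harmonic function on $\{|z|>1\}$ that vanishes at infinity. It is thus the real part of a power series $V$ in $1/z$ without constant term, whose coefficients are real by symmetry. The first one is the limit $\omega$ in \eqref{eq:kappa}. By a), $\Omega$ is stable under translations to the right. As it contains $\{\re z>1\}$, it is connected and simply connected, so $V$ continues analytically to $\Omega$.

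c) The upper bound follows from \eqref{eq:maj}. On $\Pi\cap\{|z|>1/2\}$, $m$ dominates the bounded harmonic function with boundary values $q^+$. The map $z\mapsto z-1/(4z)$ sends this domain onto $\Pi$ and the half-circle onto $[-i,i]$. The Poisson formula then gives
$$\pi\omega\ge2\cdot\frac38+\int_{1/2}^1(1-t^2)\Big(1-\frac1{4t^2}\Big)dt=\frac56 .$$

d) The function $x\mapsto(m-q)(x+iy)$ is continuous and non-decreasing, is at most $\xi/2$ at $x=0$ and tends to infinity. On $\Omega$, $\partial_x(m-q)$ is harmonic, non-negative and not identically zero, hence positive. The implicit function theorem concludes the proof. \qed

\subsection{Some preliminary results}

The first lemma describes the weight $h$.

\begin{lemma}\label{lem:h}
Fix $x_0>0$. We have $|h|\le1$ on $(-\infty,0]$. Moreover, there are a constant $C_0$ and a non-decreasing right-continuous function $H=H_n$ on $(-\infty,x_0]$, vanishing on $(-\infty,0]$, such that $|h-H|\le C$ on $(-\infty,x_0]$ and, uniformly for $C_0L^{-3/2}\le x\le x_0$,
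$$H(x)\ge L^{-1}\exp\{(\kappa-o(1))\sqrt x\,L^{3/4}\},\qquad \frac{H'(x)}{H(x)}\le\frac{CL^{3/4}}{\sqrt x}.$$
\end{lemma}

\begin{proof}
Let $x\le0$. The integrand defining $h$ is analytic and $O(|z|^{-2})$ in the part of $\overline\Pi$ outside $\Gamma$. By Cauchy's theorem, $h(x)$ is minus the corresponding integral over $\{it:|t|\ge y_{\xi_n}\}$, where $\re V=0$. Thus $|h(x)|\le1/\pi$.

Let $0<x\le x_0$. Close $\Gamma$ with the left half of the circle $|z|=y_{\xi_n}$, on which the exponential has modulus at most one. The resulting integral $h_+(x)$ satisfies $|h-h_+|\le1/2$, and it can be computed on any large circle centred at the origin. Put
$$\lambda=\sqrt{\omega x}\,\ell^{3/4},\qquad \varrho=\omega\ell/\lambda\ge c\,\ell^{1/4},\qquad \Phi(\zeta)=\zeta+\varrho V(\varrho\zeta)/\omega .$$
The substitution $z=\varrho\zeta$ gives
$$h_+(x)=J_2/\varrho,\qquad h_+'(x)=\sqrt\ell\,J_1,\qquad\text{where}\quad J_j=\frac1{2\pi i}\oint_{|\zeta|=1}e^{\lambda\Phi(\zeta)}\zeta^{-j}d\zeta .$$
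By Lemma \ref{lem:m} b), $\Phi(\zeta)\to\zeta+1/\zeta$ uniformly for $1/2\le|\zeta|\le2$ and $0<x\le x_0$. In particular $|J_j|\le e^{3\lambda}$. As $\Phi$ is real on the real axis, it has a real critical point $\zeta_0\to1$. The second derivatives also converge, so
$$\Phi(\zeta_0e^{it})-\Phi(\zeta_0)=2(\cos t-1)+o(1)\,t^2$$
uniformly for $|t|\le\pi$. Integrating over $|\zeta|=\zeta_0$, substituting $t=v/\sqrt\lambda$ and using dominated convergence, we get
$$J_j=(1+o(1))\,\frac{e^{\lambda\Phi(\zeta_0)}}{\sqrt{4\pi\lambda}}\qquad\text{as }\min(n,\lambda)\to\infty,\quad j=1,2 .$$
Hence there is a constant $\lambda_0$ such that, for $\lambda\ge\lambda_0$, we have $h_+\ge L^{-1}e^{\lambda\Phi(\zeta_0)}$ and $0<h_+'/h_+\le2\sqrt\ell\,\varrho$. Define $H=h_+$ where $\lambda\ge\lambda_0$ and $H=0$ elsewhere. The result follows because $\Phi(\zeta_0)\to2$ and $\ell/L\to1$.
\end{proof}

In the next two lemmas \ref{c4} holds and $b>0$. Let $f_W=p*\phi$ and $\|g\|_W^2=\int g^2/f_W$. From \ref{c4},
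\begin{equation}\label{eq:fW}
f_W(w)\ge ce^{\gamma w}\quad\text{for }w\le0,\qquad f_W(w)\ge ce^{-w^2/2}\quad\text{for }w\ge0 .
\end{equation}
Lemma \ref{lem:nu} is dual to Lemma \ref{lem:h}. It says that a unit mass to the right of the origin can be imitated by a signed density on its left.

\begin{lemma}\label{lem:nu}
Fix $\eta>0$. For $L^{-3/2}\le d\le b$, put $A=\exp\{(\kappa+\eta)\sqrt d\,L^{3/4}\}$. There are real functions $\nu_x(t)$, jointly measurable in $x\in[0,d]$ and $t\in\mathbb R$ and vanishing for $t>0$, such that, uniformly in $d$ and $x$,
$$|\nu_x(t)|\le CL^{3/2}A\,p(t),\qquad \|\phi(\cdot-x)-\nu_x*\phi\|_W\le A/\sqrt n .$$
\end{lemma}

\begin{proof}
Let $\delta>0$ be small, depending on $\eta$ only, and let $\Lambda=(1+\delta)L$.

\emph{Step 1: an analytic function that is small on the half-disc.} With $m_0$ as in \eqref{eq:V0}, the function $m-m_0$ is bounded and superharmonic on $\Pi$ and vanishes on the boundary. By the Riesz decomposition theorem,
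$$m-m_0=G\mu,\qquad G\mu(z)=\int\log\left|\frac{z+\bar\zeta}{z-\zeta}\right|\mu(d\zeta),$$
where $\mu$ is a Radon measure on $\Pi$ carried by $\Pi_1=\Pi\cap\{|z|\le1\}$. Since $xm_0(x)\to2/(3\pi)$, Fatou's lemma gives $2/(3\pi)+2\int\re\zeta\,d\mu\le\omega$.

Restrict $\mu$ to $\{\re\zeta\ge1/j\}$, split this part of $\Pi_1$ into finitely many pieces of diameter at most $1/j$, and move the mass of each piece to a leftmost point of its closure. The resulting measures $\mu_j$ converge vaguely to $\mu$ in $\Pi$, and $\int\re\zeta\,d\mu_j\le\int\re\zeta\,d\mu$. If $z_j\in\Pi_1$ and $z_j\to z$, then $\liminf_j(m_0+G\mu_j)(z_j)\ge q(z)$. For $z\in\Pi$ this holds because the kernel is non-negative and lower semicontinuous. For $z$ on the imaginary axis it holds because $m_0(z_j)\to q(z)$. By compactness, some $\mu_j=\sum_la_l\delta_{\zeta_l}$ satisfies $m_0+G\mu_j\ge q-\delta$ on $\Pi_1$. Fix it and define
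$$B(z)=\exp\Big\{-\Lambda V_0(z)-\frac{2\delta\Lambda}{z+1}\Big\}\prod_l\Big(\frac{z-\zeta_l}{z+\bar\zeta_l}\Big)^{\lceil\Lambda a_l\rceil}.$$
This function is analytic on $\Pi\cup\{|z|>1\}$ and has no zeros in $\{|z|>1\}$. Using that $\re\{1/(z+1)\}\ge1/2$ on $\Pi_1$, and expanding at infinity, we obtain
\begin{equation}\label{eq:B}
|B|\le e^{-\Lambda q^+}\ \text{ on }\Pi,\qquad \big|\log|B(z)|\big|\le(\omega+3\delta)\frac{\Lambda}{|z|}\ \text{ for }|z|\ge C .
\end{equation}

\emph{Step 2: construction of $\nu_x$.} Let $R=\sqrt{\omega/d}\,L^{3/4}$, so that $cL^{3/4}\le R\le L^{3/2}$, and put
$$\Theta(s)=B\Big(\frac{s+\gamma+1}{\sqrt\Lambda}\Big)\frac{3R}{s+3R}.$$
On the annulus $(1-\delta)R\le|s|\le(1+\delta)R$, the function $e^{sx}/\Theta(s)$ is analytic. By \eqref{eq:B}, its modulus there is at most
$$C\exp\Big\{(1+\delta)Rd+\frac{(\omega+3\delta)\Lambda^{3/2}}{(1-2\delta)R}\Big\}\le CA$$
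if $\delta$ is small, because $Rd=\omega L^{3/2}/R=(\kappa/2)\sqrt d\,L^{3/4}$. Split its Laurent series as $E_++E_-$, where $E_+$ collects the non-negative powers. Cauchy's inequalities give $|E_+|\le CA$ for $|s|\le R$ and $|E_-|\le CAR/|s|$ for $|s|\ge R$. Define
$$F(s)=e^{sx}-\Theta(s)E_+(s)\quad\text{if }|s|\le R,\qquad F(s)=\Theta(s)E_-(s)\quad\text{if }|s|\ge R .$$
The two expressions agree on the annulus, so $F$ is analytic on $\{\re s>-\gamma-1\}$. For $\re s\ge-\gamma$ we have $|F(s)|\le CA(1+|s|/R)^{-2}$. Let
$$\nu_x(t)=\frac1{2\pi i}\int_{\re s=-\gamma}F(s)e^{-st}\,ds .$$
Then $|\nu_x(t)|\le CARe^{\gamma t}$, and moving the line of integration to the right shows that $\nu_x(t)=0$ for $t>0$. This proves the first bound. Both bounds are preserved when $\nu_x$ is replaced by its real part.

\emph{Step 3: the error.} Let $\Delta=\phi(\cdot-x)-\nu_x*\phi$. By the theorems of Fubini and Cauchy, for every $v\ge-\gamma$,
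$$\Delta(w)=\frac1{2\pi i}\int_{\re s=v}\{e^{sx}-F(s)\}\,e^{s^2/2-sw}\,ds .$$
If $-\gamma\le\re s\le2\sqrt\Lambda$, then
$$|e^{sx}-F(s)|\le Ae^{C\sqrt L}\min\{1,e^{(|s|^2-\Lambda)/2}\}.$$
For $|s|\le R$ this follows from $e^{sx}-F=\Theta E_+$ and \eqref{eq:B}. For $|s|>R$ the minimum equals one, and we bound the two terms separately. Since $\int\min(e^{-y^2/2},e^{-\Lambda/2})\,dy\le C\sqrt\Lambda\,e^{-\Lambda/2}$, we get
$$|\Delta(w)|\le A\,e^{C\sqrt L-\Lambda/2}\,e^{v^2-vw},\qquad-\gamma\le v\le2\sqrt\Lambda .$$
Take $v=-\gamma$ for $w\le0$ and $v=w/2$ for $0<w\le4\sqrt\Lambda$. For $w>4\sqrt\Lambda$, use instead the direct bound $|\Delta(w)|\le CAR\,\phi(w-b)$. Together with \eqref{eq:fW}, these bounds give $\|\Delta\|_W\le Ae^{C\sqrt L-\Lambda/2}\le A/\sqrt n$.
\end{proof}

The last lemma turns these signed densities into two regression functions.

\begin{lemma}\label{lem:two}
Let $r$ be measurable, with $|r|\le1$ and $\sup_{[0,b]}|r|<1$. Let $L^{-3/2}\le d_n\le b$ and let $g_n$ be measurable functions vanishing outside $[0,d_n]$ such that, for some $\eta>0$,
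$$\epsilon_n=L^{11/4}\,d_n\,\|g_n\|_\infty\exp\{(\kappa+\eta)\sqrt{d_n}\,L^{3/4}\}\to0 .$$
Then, for large $n$, there are measurable functions $r_{0,n}$ and $r_{1,n}$, bounded by one, such that
\begin{enumerate}
\item[a)] $r_{0,n}=r$ and $r_{1,n}=r+g_n$ on $[0,b]$;
\item[b)] $\prob(r_{l,n}(X)\ne r(X),\,-t\le X<0)\le\epsilon_n\,\prob(-t\le X<0)$ for all $t>0$ and $l=0,1$;
\item[c)] the total variation distance between the laws of the sample under $r_{0,n}$ and under $r_{1,n}$ tends to zero.
\end{enumerate}
\end{lemma}

\begin{proof}
Note that $\|g_n\|_\infty\to0$. Let $N=\lceil L\rceil$, let $y_0,\dots,y_N$ be the Chebyshev nodes in $[-1,1]$ and let $P_0,\dots,P_N$ be their Lagrange polynomials. We use two standard facts \citep{rivlin}. First, $\sum_j|P_j|\le C\log N$ on $[-1,1]$. Second, a polynomial $P$ of degree at most $N$ satisfies Bernstein's inequality $|P'(t)|\le N(1-t^2)^{-1/2}\max_{[-1,1]}|P|$. Put $c_j(x)=P_j(r(x)+g_n(x))-P_j(r(x))$. Applying both facts to the polynomials $\sum_j\pm P_j$, we obtain, for $x\in[0,d_n]$,
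\begin{equation}\label{eq:cj}
\sum_jc_j(x)=0,\qquad\sum_j|c_j(x)|\le CN\log N\,\|g_n\|_\infty .
\end{equation}

Let $\phi_\sigma$ be the density of $\varepsilon$, $\varphi(y)=\exp\{-3y^2/(4\sigma^2)\}$ and $\|g\|_Y^2=\int|g|^2/\varphi$. The map $t\mapsto\phi_\sigma(\cdot-t)$ is entire for this norm, so its Taylor polynomial of degree $N$ approximates it within $Ce^{-N}$ on $[-1,1]$. The error of Lagrange interpolation is then at most $Ce^{-N}\log N$. Writing $\psi_x=\sum_jc_j(x)\phi_\sigma(\cdot-y_j)$, we get
\begin{equation}\label{eq:psi}
\|\phi_\sigma(\cdot-r(x)-g_n(x))-\phi_\sigma(\cdot-r(x))-\psi_x\|_Y\le C(\log N)/n .
\end{equation}
With $\nu_x$ from Lemma \ref{lem:nu}, define $a_j(t)=\int_0^{d_n}c_j(x)\nu_x(t)p(x)\,dx$. By \eqref{eq:cj}, $\sum_ja_j=0$ and $\sum_j|a_j|\le\epsilon_np$.

We first consider two auxiliary models $Y=Z+\varepsilon$, in which $Z$ is random given $X$. On $\{X\ge0\}$, $Z=r(X)$ in model 0 and $Z=r(X)+g_n(X)$ in model 1. Given $X=t<0$, $Z$ is set to $y_j$ with probability $a_j^+(t)/p(t)$ in model 0 and $a_j^-(t)/p(t)$ in model 1, and to $r(t)$ with the remaining probability. That remaining probability is the same in both models. Hence the densities $f_0$ and $f_1$ of $(W,Y)$ satisfy
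\begin{align*}
(f_1-f_0)(w,y)={}&\int_0^{d_n}\phi(w-x)\big\{\phi_\sigma(y-r(x)-g_n(x))-\phi_\sigma(y-r(x))-\psi_x(y)\big\}p(x)\,dx\\
&+\int_0^{d_n}\big\{\phi(w-x)-\nu_x*\phi(w)\big\}\psi_x(y)\,p(x)\,dx .
\end{align*}
Since $|Z|\le1$, we have $f_0(w,y)\ge cf_W(w)\varphi(y)$. By \eqref{eq:fW}, $\|\phi(\cdot-x)\|_W\le C$ on $[0,b]$. Minkowski's inequality, \eqref{eq:cj}, \eqref{eq:psi} and Lemma \ref{lem:nu} now give
$$\Big\{\int\frac{(f_1-f_0)^2}{f_0}\Big\}^{1/2}\le\frac{C\log N}n+\frac{C\epsilon_n}{\sqrt n}=o(n^{-1/2}).$$
So the chi-square divergence between the $n$-fold products tends to zero, and so does their total variation distance.

It remains to remove the randomization. Fix $n$ and cut $(-\infty,0)$ into $J$ intervals of equal probability. In each interval $I$ other than the rightmost one, choose disjoint subintervals of probabilities $\int_Ia_j^+$, $0\le j\le N$, and set $r_{0,n}=y_j$ on the $j$-th one. Elsewhere on $(-\infty,0)$, set $r_{0,n}=r$. Define $r_{1,n}$ in the same way from $a_j^-$, and define both on $[0,b]$ by a). If $[-t,0)$ meets $i$ modified intervals, then it contains at least $i$ whole intervals, which proves b).

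Let $J\to\infty$. The indicator of the union of the $j$-th subintervals converges to $a_j^\pm/p$ in the weak-$*$ topology of $L^\infty(p\,dx)$, because these functions are bounded and their integrals over half-lines converge. Therefore the densities of $(W,Y)$ converge pointwise to $f_0$ and $f_1$, and in $L^1$ by Scheff\'e's lemma. Choosing $J$ so large that both $L^1$ distances are below $n^{-2}$ gives c).
\end{proof}

\subsection{Proof of Theorems \ref{th:lower}, \ref{th:upper} and \ref{th:thr}}

\begin{proof}[Proof of Theorem \ref{th:lower}]
An affine change of the covariate preserves \ref{c4} and replaces $\mathbf c$ by another non-zero vector, so we may take $u_0=0$. Let $\overline{\mathcal R}$ be the set of functions bounded by one and affine on $[0,b]$, with the $L^1(p\,dx)$ metric. This space is complete. The coefficients $\theta(r)$ are continuous on it, and so is the law of the sample in total variation. Hence
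$$\pi_{n,\eta}(r)=\prob_r\left(|T_n-\mathbf c^\top\theta(r)|>\rho_n(\kappa+\eta)\right)$$
is lower semicontinuous. For each $j$, the functions that are not almost everywhere affine on $[-1/j,b]$ form a dense open set. The intersection of these sets is $\mathcal R$, which is dense by Baire's theorem.

Any non-empty open set $O\subset\overline{\mathcal R}$ contains a function $r$ with $\sup|r|<1$. Let $g$ be an affine function with $\mathbf c^\top\theta(g)=1$. Apply Lemma \ref{lem:two} with $d_n=b$, $g_n=3\rho_n(\kappa+\eta)\,g\,\ind_{[0,b]}$ and $\eta/2$ in place of $\eta$. Both $r_{0,n}$ and $r_{1,n}$ converge to $r$, so they eventually lie in $O$. Their values of $\mathbf c^\top\theta$ differ by $3\rho_n(\kappa+\eta)$, so $T_n$ cannot be within $\rho_n(\kappa+\eta)$ of both. By part c) of the lemma, $\pi_{n,\eta}(r_{0,n})+\pi_{n,\eta}(r_{1,n})\ge1-o(1)$. Thus
\begin{equation}\label{eq:local}
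\liminf_{n\to\infty}\,\sup_{r\in O}\pi_{n,\eta}(r)\ge1/2 .
\end{equation}
Part a) follows by taking $O=\overline{\mathcal R}$, since a lower semicontinuous function has the same supremum over a dense subset.

By \eqref{eq:local}, the open sets $\bigcup_{n\ge j}\{r:\pi_{n,1/j}(r)>1/2-1/j\}$, $j\ge1$, are dense. By Baire's theorem, some $r\in\mathcal R$ belongs to all of them. As $\pi_{n,\eta}$ is non-decreasing in $\eta$, this $r$ satisfies b).
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:upper}]
All constants in this proof are uniform over $\mathcal P(M)$. If $\re s\ge0$, then
$$\esp\left(|e_0(s,W)|^2\mid X\right)=\exp(|s|^2+2X\re s)\le\exp(|s|^2+2M|s|).$$
Moreover, $e_1=(w-s)e_0$ and $e_2=\{(w-s)^2-1\}e_0$. Weighting by $|e_0|^2$ shifts the mean of $U$ to $2\re s$. So, by \ref{c1}, the variables $e_j(s,W)$, $j\le2$, and $Ye_j(s,W)$, $j\le1$, have second absolute moments at most $C(1+|s|)^4\exp(|s|^2+2M|s|)$. For $z\in\Gamma$ and $u\in\mathcal G_n$ we also have $|\exp(-\sqrt\ell\,zu)|\le\exp(\sqrt{2L}\log L)$. Taking the maximum over $u$ inside the integral that defines $K_j$, we obtain
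\begin{align*}
\esp\max_{u\in\mathcal G_n}\big\{\|\widehat Q(u)-Q(u)\|+\|\widehat S(u)-S(u)\|\big\}
&\le\frac{e^{C\sqrt L\log L}}{\sqrt n}\int_\Gamma e^{\ell\{m(z)+|z|^2/2\}}\frac{|dz|}{|z|^2}\\
&\le L\,e^{C\sqrt L\log L-\xi_n\ell}\to0 .
\end{align*}
Here we used \eqref{eq:path}, the identity $\ell(1/2+\xi_n)=L/2-\xi_n\ell$ and $\xi_n\ge L^{-1/4}$. We work from now on in the event, of probability tending to one, where this maximum is at most one.

For every $v$,
\begin{equation}\label{eq:res}
S(v)-Q(v)\theta_0=\esp\left[h(X-v)\,\wX\,\{r(X)-\alpha_0-\beta_0X\}\,\ind_{\{X\le u_0\}}\right].
\end{equation}
By Lemma \ref{lem:h}, this is bounded by a constant when $v\ge u_0$. Let $u^*$ be the smallest point of $\mathcal G_n$ with $u^*\ge u_0$. Then $\theta_0$ satisfies \eqref{eq:est} with $u=u^*$, so that
\begin{equation}\label{eq:ustar}
\widehat u_n\le u^*\le u_0+L^{-2}\qquad\text{and}\qquad\|\widehat Q(u^*)(\widehat\theta_n-\theta_0)\|\le2L .
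\end{equation}
Apply Lemma \ref{lem:h} with $x_0=2M+1$ and put $H_*=H(b-u_0-2/L)$. Then $H_*\ge1/\rho_n(\kappa-o(1))$, since $b-u_0\ge1/M$. By \ref{c2}, the smallest eigenvalue of $\esp(\wX\wX^\top\ind_{\{X\ge b-1/L\}})$ is at least $cL^{-3}$. As $h\ge H-C$ and $H$ is non-negative and non-decreasing, the smallest eigenvalue of $\widehat Q(u^*)$ is at least $cL^{-3}H_*-C$. Therefore
\begin{equation}\label{eq:theta}
\|\widehat\theta_n-\theta_0\|\le CL^4/H_*,
\end{equation}
which is at most $\rho_n(\kappa-\eta)$ for large $n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:thr}]
a) We remain in the event of the previous proof. Let $d=C_1t_n$, with $C_1$ to be chosen, and let $v\in\mathcal G_n$ satisfy $d\le u_0-v\le2d$. In view of \eqref{eq:ustar}, it suffices to show that $\widehat u_n>v$.

The bound on $H'/H$ gives $H(b-v)\le H(b-u_0+1/L)\le CH_*$, so $\|\widehat Q(v)\|\le CH_*$. If $\widehat u_n\le v$, then \eqref{eq:est} and \eqref{eq:theta} imply that
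\begin{equation}\label{eq:small}
\|S(v)-Q(v)\theta_0\|\le C+L+\|\widehat Q(v)\|\,\|\widehat\theta_n-\theta_0\|\le CL^4 .
\end{equation}
On the other hand, by Lemma \ref{lem:h} and Fubini's theorem, the first coordinate of \eqref{eq:res} differs by at most a constant from
$$\int_{[0,\,u_0-v]}D(u_0-v-x)\,dH(x).$$
The function $D$ is continuous, so under \ref{c3} it has constant sign on $(0,1/M]$. Since $\kappa>1$, the modulus of the integral is at least
$$M^{-1}(d/2)^{k+1}H(d/2)\ge L^{\sqrt{C_1/2}-1-3(k+1)/2}.$$
This contradicts \eqref{eq:small} if $C_1$ is large enough in terms of $k$, and a) holds with $C_k=2C_1$.

b) After a translation, we may assume that $b=1$. Apply Lemma \ref{lem:two} with
$$r=\ind_{(-\infty,0)},\qquad d_n=t_n/36,\qquad g_n(x)=(d_n-x)^k\,\ind_{[0,d_n]}(x),\qquad\eta=1/8 .$$
Since $k\ge1$ and $\kappa\le5/4$, we have $\epsilon_n\le(\log L)^4L^{-1/4+11/48}\to0$. The function $r_{0,n}$ vanishes on $[0,b]$ and $r_{1,n}$ vanishes on $[d_n,b]$. By part b) of the lemma and \ref{c4}, for $0<t\le1$,
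\begin{align*}
\esp\{r_{0,n}(X)\ind_{\{-t\le X\le0\}}\}&\ge(1-2\epsilon_n)\,\prob(-t\le X<0)\ge ct,\\
\esp\{r_{1,n}(X)\ind_{\{d_n-t\le X\le d_n\}}\}&\ge c\min(t,d_n)^{k+1}+c(t-d_n)^+\ge c\,(t/2)^{k+1}.
\end{align*}
Thus their thresholds are $0$ and $d_n$, and both models belong to $\mathcal P_k(M)$ when $M$ exceeds a constant that does not depend on $n$. No estimate lies at distance less than $d_n/2=t_n/72$ from both thresholds, so the result follows from part c) of the lemma.
\end{proof}

\end{document}
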